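# The critical stable rank for Mallows aggregation of affine estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing Mallows' $C_p$ over all real weights is the simplest way to combine affine estimators computed from one sample. Peng (2026) showed that a truncated version of this rule attains the optimal rate $\sigma^2D/n$, where $D$ is the dimension spanned by the candidates. His result requires their minimum stable rank $s$ to exceed a large multiple of $D$ plus a logarithmic term.

For a single projection, the untruncated rule is a James–Stein-type estimator, whose risk is finite exactly when $s>2$. We ask what replaces this critical dimension for a general collection. Under Gaussian errors, the worst-case excess risk is finite if and only if $s>D+1$. For integer $s$, it has the optimal order if and only if $(D+1)/s$ stays bounded away from one. Neither truncation nor a bound on the mean is needed. For commuting symmetric smoothers the critical value is $2$ for every $D$, and the worst-case excess risk is exactly $2\sigma^2Ds/\{n(s-2)\}$ for integer $s\ge3$. The main tool is a bound, optimal up to a logarithm, on the smallest singular value of a Gaussian matrix with arbitrary mean and correlated entries.

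## 1 Introduction

Linear aggregation seeks an estimator that performs as well as the best linear combination of given candidates. For $D$ linearly independent deterministic vectors, least squares does so at the optimal cost $\sigma^2D/n$ (Tsybakov, 2003). When the candidates are affine functions of the data, the criterion of Mallows (1973) corrects the residual sum of squares by a trace term. Such corrections underlie least squares model averaging (Hansen, 2007) and the oracle inequalities of Dalalyan and Salmon (2012), Dai et al. (2014) and Bellec (2018).

### 1.1 Motivation

Peng (2026) studied Mallows' criterion with unrestricted weights. He introduced the *minimum stable rank* $s$, the least value of $\|A\|_{\rm F}^2/\|A\|_{\rm op}^2$ over nonzero matrices in the span of the candidates. His estimator projects the Mallows fit onto a ball of known radius $F\sqrt n$ containing the mean. Its excess risk is $O(\sigma^2D/n)$ when
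$$s\ge C\{D+\log(e+nF^2/(\sigma^2D))\}.\tag{1.1}$$

In that work the stable rank serves to make a Gram matrix concentrate. One example suggests that it has a more exact meaning. If the only candidate is $\Pi Y$, with $\Pi$ an orthogonal projection of rank $s$, then the Mallows fit is
$$\Big(1-\frac{\sigma^2s}{\|\Pi Y\|^2}\Big)\Pi Y.\tag{1.2}$$
This is the estimator of James and Stein (1961) with $s$ in place of $s-2$. Its risk is infinite for $s\le2$ and finite for $s\ge3$, long before any concentration takes place. We show that the minimum stable rank plays the role of this dimension in general.

### 1.2 Contributions

1. For arbitrary collections, we find the exact thresholds for the existence of the Mallows aggregate, for its moments, and for its rate optimality. We also show that its worst-case excess risk is $(2+o(1))\sigma^2D/n$ as $s/D\to\infty$.
2. For commuting symmetric smoothers, we compute the worst-case excess risk exactly. Here (1.1) forces $D\lesssim\sqrt n$, whereas our result allows $D$ up to $n/3$.
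3. We bound the smallest singular value of a Gaussian matrix $X$ using only the covariances of the individual vectors $Xu$. The bound has the same order as for independent entries when $X$ is centered, and loses one logarithm otherwise.

### 1.3 Other related work

Conditions of Stein type are known for nested least squares estimators. Hansen (2014) requires groups of four regressors for weights in the simplex, and Chen, Klusowski and Tan (2023) require gaps of three for nonnegative weights. Our lower bound uses the inverse Wishart moment that appears in Efron and Morris (1972), and our moment threshold resembles that of Kinal (1980) for instrumental variables. For zero intercepts, almost sure existence of the aggregate also follows from the theorem of Brešar and Šemrl (1999) on locally linearly dependent operators.

Sharp invertibility bounds for random matrices usually assume independent entries (Sankar, Spielman and Teng, 2006; Rudelson and Vershynin, 2009). Bandeira, Boedihardjo and van Handel (2023) allow correlations, provided that the covariance matrix of the entries has small operator norm. Neither assumption is available here.

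Our proof uses integration by parts in the manner of Haff (1979) and the soft spectral edge of Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013). The averaging step in Lemma 2 is a real analogue of a device of Demailly and Skoda (1980). The risk identity applies the formula of Stein (1981) twice, as in Bellec and Zhang (2021).

### 1.4 Organization

Section 2 states the problem. Sections 3 and 4 treat general and commuting collections, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 Problem setup

### 2.1 Setup and notation

We observe $Y=f+\xi$, where $f\in\mathbb R^n$ is arbitrary, $\xi\sim N(0,\sigma^2I_n)$ and $\sigma$ is known. The risk of an estimator is $R_n(\hat f,f)=n^{-1}\mathbb E\|\hat f-f\|^2$.

A collection $\mathcal M=\{(A_j,b_j)\}_{j\le M}$ consists of deterministic matrices and intercepts. For $w\in\mathbb R^M$, put
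$$A_w=\sum_jw_jA_j,\qquad b_w=\sum_jw_jb_j,\qquad \hat f_w=A_wY+b_w.$$
Let $D(\mathcal M)$ be the dimension of $\mathcal V=\{(A_w,b_w):w\in\mathbb R^M\}$, and let
$$s(\mathcal M)=\inf\{\|A_w\|_{\rm F}^2/\|A_w\|_{\rm op}^2:A_w\ne0\}.$$
The *Mallows aggregate* $\hat f^{\rm Cp}$ is the fit given by any minimizer over $\mathbb R^M$ of
$$C_p(w)=\|Y-\hat f_w\|^2+2\sigma^2\operatorname{tr}A_w.$$
Unless stated otherwise, $C$ denotes a universal constant that may change from line to line.

### 2.2 Definition of the worst-case excess risk

Define the normalized excess loss
$$\mathcal E=\sigma^{-2}\Big\{\|\hat f^{\rm Cp}-f\|^2-\inf_{w\in\mathbb R^M}\|\hat f_w-f\|^2\Big\},$$
with $\mathcal E=\infty$ if $C_p$ has no minimizer. Let $\Delta(D,s)$ be the supremum of $\mathbb E\mathcal E$ over all $n$, all $f\in\mathbb R^n$, and all collections with $D(\mathcal M)=D$ and $s(\mathcal M)\ge s$. Every such collection satisfies
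$$R_n(\hat f^{\rm Cp},f)\le\inf_wR_n(\hat f_w,f)+\frac{\sigma^2\Delta(D,s)}n.$$
Our lower bounds on $\Delta$ hold at $f=0$, where the oracle loss and the oracle risk both vanish. The results therefore apply to either benchmark.

The minimax rate over these collections is at least of order $\sigma^2D/n$ (Peng, 2026, Theorem 4). We accordingly call the Mallows aggregate *rate optimal* when $\Delta(D,s)=O(D)$.

**Q1.** For which $(D,s)$ does the Mallows aggregate exist and have finite risk?

**Q2.** For which $(D,s)$ is it rate optimal?

**Q3.** Must $s$ still grow with $D$ when the candidates commute?

## 3 General collections

### 3.1 Lower bounds

**Theorem 1 (Lower bound).** *Let $D,s\ge1$ be integers and let $n\ge Ds$. There is a collection with zero intercepts, $D(\mathcal M)=D$ and $s(\mathcal M)=s$ for which the following hold.*

1. *If $s\le D-1$, then $C_p$ is almost surely unbounded below, for every $f$.*
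2. *If $s\ge D$ and $f=0$, then $\mathbb E\mathcal E^{p/2}=\infty$ for every $p\ge s-D+1$.*
3. *If $s\ge D+2$ and $f=0$, then*
$$\mathbb E\mathcal E=\frac{(D+1)s}{s-D-1}.$$

Truncation does not remove these obstructions. In case 1, Peng's estimator is zero by convention, and its excess risk is at least $F^2-\sigma^2s/n$ at a suitable mean of norm $F\sqrt n$. In cases 2 and 3, its normalized loss is $\min\{\mathcal E,nF^2/\sigma^2\}$, which increases to $\mathcal E$ as $n\to\infty$.

### 3.2 Upper bounds

**Theorem 2 (Upper bound).** *Let $D\ge1$ be an integer and let $s\ge1$ be real.*

1. *Suppose $s>D-1$, $D(\mathcal M)=D$ and $s(\mathcal M)\ge s$. For every $f$, the Mallows aggregate exists almost surely, and $\mathbb E\mathcal E^{p/2}<\infty$ for $0<p<s-D+1$.*
2. *If $s>D+1$, then $\Delta(D,s)<\infty$.*
3. *If $s\ge D+3$, then*
$$\Delta(D,s)\le2D+CD\sqrt{\frac Ds}\,\Big(\frac s{s-D}\Big)^2\log^2\Big(\frac{es}{s-D}\Big).\tag{3.1}$$

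The following consequence answers Q1 and Q2.

**Corollary 1.** *We have $\Delta(D,s)<\infty$ if and only if $s>D+1$. Over any set of integer pairs $(D,s)$,*
$$\sup\frac{\Delta(D,s)}D<\infty\quad\Longleftrightarrow\quad\sup\frac{D+1}s<1.$$
*Moreover, $\Delta(D,s)/D\to2$ as $s/D\to\infty$.*

The proof of Theorem 2 reduces the risk to an inverse moment of the matrix of candidate fits. That matrix is Gaussian, but its mean is arbitrary and its $nD$ entries are functions of only $n$ variables. Write $\gamma(X)=\min_{\|u\|=1}\|Xu\|$.

**Proposition 1.** *Let $X=X_0+W$ be an $n\times d$ matrix, where $X_0$ is deterministic and $W$ has centered, jointly Gaussian entries. Suppose that $r>-1$ and that, for all unit vectors $u$ and $v$,*
$$\mathbb E(v^\top Wu)^2\le1,\qquad d+r\le\mathbb E\|Wu\|^2\le s.\tag{3.2}$$

1. *For $0<p<r+1$, $\mathbb E\gamma(X)^{-p}$ is bounded by a constant depending only on $(p,r,s)$.*
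2. *If $r\ge3$, then $\mathbb E\gamma(X)^{-2}\le Csr^{-2}\log^2(es/r)$. The logarithm can be omitted if $X_0=0$.*
3. *If $r\ge0.99s$, then $\mathbb E\gamma(X)^{-2}\le s^{-1}(1+C\sqrt{1-r/s})$.*

An $s\times d$ standard Gaussian matrix satisfies (3.2) with $r=s-d$. In the proportional limit it has $\gamma\sim\sqrt s-\sqrt d\asymp r/\sqrt s$ (Silverstein, 1985). Hence the order $s/r^2$ in part 2 cannot be improved.

## 4 Commuting collections

Call a collection *commuting* if its intercepts vanish and its matrices are symmetric and commute. Examples are nested least squares estimators, subset regressions in an orthogonal design, and spectral filters of one kernel matrix, such as ridge and gradient descent. Let $\Delta_{\rm com}(D,s)$ be the supremum defining $\Delta(D,s)$, restricted to commuting collections.

### 4.1 Lower bounds

**Theorem 3 (Lower bound).** *For every $D\ge1$, we have $\Delta_{\rm com}(D,s)=\infty$ if $s\le2$, and $\Delta_{\rm com}(D,s)\ge2Ds/(s-2)$ for every integer $s\ge3$.*

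### 4.2 Upper bounds

**Theorem 4 (Upper bound).** *For every $D\ge1$ and every real $s>2$,*
$$\Delta_{\rm com}(D,s)\le\frac{2Ds}{s-2}.$$
*Equality therefore holds for every integer $s\ge3$.*

The answer to Q3 is thus negative: $s\ge3$ already gives excess risk at most $6\sigma^2D/n$. The worst commuting collection consists of $D$ separate copies of (1.2).

The hypothesis is easy to check. Form the $n\times M$ matrix whose columns list the eigenvalues of the candidates in a common eigenbasis. Then $1/s(\mathcal M)$ is its largest leverage score, so $s(\mathcal M)>2$ says that every score is below $1/2$. The scores sum to $D$, which gives $Ds\le n$ and explains why (1.1) forces $D\lesssim\sqrt n$.

Zero intercepts are essential. One projection of rank $s$, together with $D-1$ linearly independent fixed vectors in its range, reproduces parts 2 and 3 of Theorem 1.

## 5 Discussion

The minimum stable rank determines when unrestricted Mallows aggregation can be trusted. Its critical value is $D+1$ in general and $2$ for commuting smoothers. Both reduce to Stein's value when $D=1$.

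We have not determined the exact growth of $\Delta(D,s)$ near the threshold for general collections. Put $\varepsilon=1-D/s$. For integer $s\ge D+3$, our bounds place $\Delta(D,s)/D$ between constant multiples of $\varepsilon^{-1}$ and $\varepsilon^{-2}\log^2(e/\varepsilon)$.

Our errors are Gaussian, while Peng's theorem allows sub-Gaussian errors. Some restriction is needed without truncation, since (1.2) can be undefined with positive probability when the errors have atoms. Finally, our lower bounds concern the Mallows aggregate and its truncation, and do not apply to all estimators.

## Appendix

By scaling, we take $\sigma=1$ throughout.

## A Proofs of Theorems 1 and 3

Split the first $Ds$ coordinates of $Y$ into blocks $Y^{(1)},\dots,Y^{(D)}\in\mathbb R^s$.

*Proof of Theorem 1.* Let $A_jY=(Y^{(j)},0,\dots,0)$ for $j\le D$. For $w\neq0$, the matrix $A_w$ has $s$ nonzero singular values, all equal to $\|w\|$. Hence $D(\mathcal M)=D$ and $s(\mathcal M)=s$. With $Z=[Y^{(1)},\dots,Y^{(D)}]$, the criterion equals
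$$\|Z(w-e_1)\|^2+2sw_1$$
up to a term free of $w$.

If $s\le D-1$, the last $D-1$ columns of $Z$ almost surely span $\mathbb R^s$. Then $\ker Z$ contains a vector with nonzero first coordinate, which proves part 1. For $f$ supported on the first block, $A_1Y$ has risk $s/n$. This gives the remark on truncation.

If $s\ge D$ and $f=0$, put $G=Z^\top Z$. The minimizer is $e_1-sG^{-1}e_1$, so
$$\mathcal E=G_{11}-2s+s^2(G^{-1})_{11}.$$
Here $G_{11}\sim\chi^2_s$. The variable $1/(G^{-1})_{11}$ is the squared distance from the first column to the span of the others, so it has law $\chi^2_{s-D+1}$. Now $\mathbb E(\chi_k^2)^{-p/2}$ is finite only for $p<k$, and equals $1/(k-2)$ for $p=2<k$. Parts 2 and 3 follow. The calculation is unchanged if the last $D-1$ columns are fixed and linearly independent. ∎

*Proof of Theorem 3.* Let $A_j$ be the orthogonal projection onto block $j$. Then $D(\mathcal M)=D$ and $s(\mathcal M)=s$. At $f=0$,
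$$\mathcal E=\sum_{j\le D}\frac{(\|Y^{(j)}\|^2-s)^2}{\|Y^{(j)}\|^2}.$$
The mean is $2Ds/(s-2)$ for $s\ge3$ and is infinite for $s=2$. Since $\Delta_{\rm com}$ is nonincreasing in $s$, the theorem follows. ∎

## B Proof of Proposition 1

### B.1 Preliminaries

**Lemma 1 (Integration by parts).** *Let $X$ be a matrix-valued affine function of a standard Gaussian vector $\xi$, and put $\gamma=\gamma(X)$. Assume $\mathbb E\gamma^{-p}<\infty$ for some $p>2$. Let $\Phi$ be a $C^1$ vector field on $\{\gamma>0\}$ such that, for some constant $K$,*
$$\|\Phi\|\le K(1+\|\xi\|)(1+\gamma^{-1}),\qquad\|\nabla\Phi\|\le K(1+\|\xi\|)(1+\gamma^{-2}).$$
*Then $\mathbb E\,\xi^\top\Phi=\mathbb E\operatorname{div}\Phi$.*

*Proof.* Apply Stein's formula to $\chi_\eta\Phi$, where $\chi_\eta=\min\{1,(\gamma/\eta-1)_+\}$. Since $\gamma$ is Lipschitz in $\xi$, the gradient of $\chi_\eta$ is $O(\gamma^{-1})$ and vanishes on $\{\gamma>2\eta\}$. By Hölder's inequality, $(1+\|\xi\|)^2(1+\gamma^{-2})$ is integrable. Let $\eta\downarrow0$ and use dominated convergence. ∎

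Write $W=\sum_k\xi_kB_k$, with deterministic $B_k$ and independent standard Gaussian $\xi_k$. For a matrix field $H$, define
$$\operatorname{Div}H=\sum_k\langle B_k,\partial_kH\rangle,$$
using the Frobenius inner product. Applied to $\Phi_k=\langle B_k,H\rangle$, Lemma 1 reads $\mathbb E\langle W,H\rangle=\mathbb E\operatorname{Div}H$. Put $G=X^\top X$.

**Lemma 2 (Divergence bound).** *Assume (3.2) and fix $z\in\mathbb R$. At any point where $G+zI\succ0$, put $R=(G+zI)^{-1}$. Then*
$$\operatorname{Div}(XR)\ge(r-2)\operatorname{tr}R+z(\operatorname{tr}R)^2+2z\operatorname{tr}(R^2).$$

*Proof.* We have $\partial_k(XR)=B_kR-XR(B_k^\top X+X^\top B_k)R$. With $S_k=R^{1/2}X^\top B_kR^{1/2}$, this gives
$$\operatorname{Div}(XR)=\sum_k\operatorname{tr}(B_k^\top B_kR)-\sum_k\{\|S_k\|_{\rm F}^2+\operatorname{tr}(S_k^2)\}.$$
The first sum is at least $(d+r)\operatorname{tr}R$.

For the second sum, let $\zeta\sim N(0,I_d)$ be auxiliary and put $u=R^{1/2}\zeta$. Then
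$$(\operatorname{tr}S_k)^2+\|S_k\|_{\rm F}^2+\operatorname{tr}(S_k^2)=\mathbb E_\zeta(\zeta^\top S_k\zeta)^2=\mathbb E_\zeta\{(Xu)^\top B_ku\}^2.$$
By the first condition in (3.2), the second sum is therefore at most
$$\mathbb E_\zeta\|Xu\|^2\|u\|^2=\operatorname{tr}(RG)\operatorname{tr}R+2\operatorname{tr}(R^2G).$$
Substituting $RG=I-zR$ completes the proof. ∎

We also need two standard facts, valid when $d\le s$:
$$\mathbb E\|W\|_{\rm op}^2\le s+C\sqrt{ds},\qquad\operatorname{Var}\|W\|_{\rm op}\le1.\tag{B.1}$$
For a unit vector $u$, the covariance of $Wu$ has operator norm at most $1$ and trace at most $s$. Hence $\|Wu\|^2$ deviates from its mean by more than $C(\sqrt{sx}+x)$ with probability at most $2e^{-x}$. A $1/4$-net of size $9^d$ gives $\mathbb E\|W^\top W-\mathbb EW^\top W\|_{\rm op}\le C\sqrt{ds}$, and the first bound follows. The second is the Gaussian Poincaré inequality, because $\|W\|_{\rm op}$ is $1$-Lipschitz in $\xi$.

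### B.2 Proof of the main results in Proposition 1

**Step 1: Finite inverse moments.** This step is a net argument of the type used by Litvak et al. (2005). For a unit vector $u$, the eigenvalues $c_i$ of $\operatorname{Cov}(Xu)$ lie in $[0,1]$ and sum to at least $d+r$. Whatever the mean,
$$\mathbb Ee^{-\|Xu\|^2/(2t^2)}\le\prod_i(1+c_i/t^2)^{-1/2}\le(1+t^{-2})^{-(d+r)/2}.$$
Consequently,
$$\mathbb P(\|Xu\|\le t)\le e^{1/2}t^{d+r}\qquad\text{whenever }\|u\|\ge1.\tag{B.2}$$

Rotate $\mathbb R^d$ so that $X_0$ has orthogonal columns, with norms $m_1,\dots,m_d$. Suppose that $\gamma(X)\le\eta\le1$ and $\|W\|_{\rm op}\le L$, where $L\ge1$. Then there is a vector $u$ with $\|u\|_\infty=1$, one coordinate equal to $1$, and $\|Xu\|\le\sqrt d\,\eta$. It satisfies $\|X_0u\|\le2\sqrt d\,L$, so $(L+m_i)|u_i|\le3\sqrt d\,L$ for all $i$.

Round each of the other coordinates $u_i$ to a grid of mesh $\eta/(L+m_i)$. The resulting vector $u'$ has $\|u'\|\ge1$ and $\|Xu'\|\le2d\eta$. It belongs to a deterministic set of at most $d(C\sqrt d\,L/\eta)^{d-1}$ vectors. By (B.2),
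$$\mathbb P(\gamma(X)\le\eta)\le C_{r,s}L^{d-1}\eta^{r+1}+\mathbb P(\|W\|_{\rm op}>L).$$
Take $L=\eta^{-\delta}$, where $\delta>0$ and $\delta d<r+1-p$. Every moment of $\|W\|_{\rm F}$ is bounded in terms of $ds$, so the last probability is $O(\eta^{r+1})$. Integrating the tail proves part 1.

**Step 2: A random soft edge.** Assume from now on that $r\ge3$. Part 1 then supplies the moment condition of Lemma 1. Let $\gamma_1,\dots,\gamma_d$ be the singular values of $X$, and let $\gamma$ be the smallest.

Fix $\theta>0$. Let $y=y(X)$ be the unique solution in $(0,\gamma^2)$ of
$$y\operatorname{tr}(G-yI)^{-1}=\theta.$$
Define
$$R=(G-yI)^{-1},\qquad T=\operatorname{tr}R=\frac\theta y,\qquad\Lambda=\sum_j\frac{\gamma_j}{\gamma_j^2-y}.$$
Thus $\Lambda$ is the nuclear norm of $XR$. The inequality $y<\gamma^2$ and the Cauchy–Schwarz inequality give
$$\gamma^{-2}\le T/\theta,\qquad\Lambda^2\le\operatorname{tr}(RG)\,T=(d+\theta)T.\tag{B.3}$$

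The function $y$ is smooth on $\{\gamma>0\}$, and implicit differentiation yields
$$\partial_ky=\frac{2y\langle B_k,XR^2\rangle}{T+y\operatorname{tr}(R^2)}.$$
The dependence of $y$ on $\xi$ therefore contributes the **nonnegative** term $\sum_k\langle B_k,XR^2\rangle\partial_ky$ to $\operatorname{Div}(XR)$. Apply Lemma 2 at $z=-y$ and use $y\operatorname{tr}(R^2)\le\theta T$. We obtain
$$\operatorname{Div}(XR)\ge(r-2-3\theta)T.$$

Since $\theta/d\le y/(\gamma^2-y)\le\theta$, both $y$ and $\gamma^2-y$ are comparable to $\gamma^2$ for fixed $(d,\theta)$. Thus $XR=O(\gamma^{-1})$, $XRX^\top=O(1)$, $\partial_ky=O(\gamma)$ and $\partial_k(XR)=O(\gamma^{-2})$. Lemma 1 applies and gives
$$(r-2-3\theta)\,\mathbb ET\le\mathbb E\langle W,XR\rangle\le\Gamma,\qquad\text{where }\Gamma=\mathbb E\{\|W\|_{\rm op}\Lambda\}<\infty.\tag{B.4}$$

**Step 3: Proof of part 3.** Put $D=s-r$, so that $1\le d\le D\le s/100$, and take $\theta=\sqrt{Ds}$. Then $r-2-3\theta\ge s(1-4\sqrt{D/s})>0$. By (B.3),
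$$\Gamma^2\le(d+\theta)\,\mathbb E\|W\|_{\rm op}^2\,\mathbb ET.$$
Combining this with (B.1) and (B.4),
$$\mathbb E\gamma^{-2}\le\frac{(1+d/\theta)\,\mathbb E\|W\|_{\rm op}^2}{(r-2-3\theta)^2}\le\frac{1+C\sqrt{D/s}}s.$$

**Step 4: Proof of part 2.** Take $\theta=(r-2)/6$, which is at least $r/18$. By (B.3) and (B.4),
$$\mathbb ET\le\frac{\Gamma}{3\theta},\qquad\mathbb E\gamma^{-2}\le\frac{\mathbb E\langle W,XR\rangle}{3\theta^2}\le\frac{\Gamma}{3\theta^2}.\tag{B.5}$$
If $X_0=0$, then $\langle W,XR\rangle=d+\theta\le s$, which proves the centered case. In general it remains to show that $\Gamma\le Cs\log^2(es/r)$. We may assume $\Gamma>s$.

For fixed $\eta>0$, put $T_\eta=\operatorname{tr}(G+\eta^2I)^{-1}$. The field $X(G+\eta^2I)^{-1}$ has nuclear norm at most $\Lambda$. Lemmas 1 and 2 give $\eta^2\mathbb ET_\eta^2\le\Gamma$. At most $2\eta^2T_\eta$ singular values are $\le\eta$, so
$$\mathbb E\sum_{j:\ \eta/2<\gamma_j\le\eta}\gamma_j^{-1}\le4\eta\,\mathbb ET_\eta\le4\sqrt\Gamma.\tag{B.6}$$

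Set $\eta_0=\theta/\sqrt\Gamma$. In the sum defining $\Lambda$, separate the indices with $\gamma_j\le\eta_0$, those with $\gamma_j^2<2y$, and the rest. This gives
$$\Lambda\le\eta_0T+\sqrt{2\theta T}+2\sum_{\gamma_j>\eta_0}\gamma_j^{-1}.$$
By (B.5), each of the first two terms has mean at most $\sqrt\Gamma$. Singular values above $\sqrt s$ contribute at most $d/\sqrt s\le\sqrt\Gamma$ to the last sum. Applying (B.6) on the dyadic intervals between $\eta_0$ and $\sqrt s$ yields
$$\mathbb E\Lambda\le C\sqrt\Gamma\,\log(e\sqrt{s\Gamma}/\theta).$$
Also $\mathbb E\Lambda^2\le2s\Gamma$, by (B.3), (B.5) and $\theta\ge1/6$. Using both parts of (B.1),
$$\Gamma\le\mathbb E\|W\|_{\rm op}\,\mathbb E\Lambda+(\mathbb E\Lambda^2)^{1/2}\le C\sqrt{s\Gamma}\,\log(e\sqrt{s\Gamma}/\theta).$$
Thus $q=\sqrt{\Gamma/s}$ satisfies $q\le C\{\log q+\log(es/\theta)\}$. It follows that $q\le C\log(es/r)$. ∎

## C Proofs of Theorem 2 and Corollary 1

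### C.1 Preliminaries

The aggregate depends only on $\mathcal V$, so we may take $(A_j,b_j)_{j\le D}$ to be any basis of $\mathcal V$. Let $X$ have columns $x_j=A_jY+b_j$. Where $X$ has full rank, define
$$G=X^\top X,\qquad N=XG^{-1},\qquad P=NX^\top,\qquad Q=I-P,$$
$$t_j=\operatorname{tr}A_j,\qquad\tau_j=\operatorname{tr}(PA_j),\qquad v=\sum_jA_jNe_j.$$
The Mallows aggregate is $PY-Nt$ and the oracle fit is $Pf$. Hence
$$\mathcal E=\|P\xi-Nt\|^2.\tag{C.1}$$

The fields $P$, $Nt$, $N\tau$ and $v$ do not depend on the basis. To differentiate them at a given point, we may therefore use a constant basis for which $G=I$ at that point. We call such a basis *adapted*.

**Lemma 3 (Risk identity).** *If $\mathbb E\gamma(X)^{-p}<\infty$ for some $p>2$, then $\mathbb E\mathcal E=D+\mathbb EJ$. In an adapted basis,*
$$J=\sum_j\operatorname{tr}\{(QA_j)^2\}+\|\tau\|^2+2\tau^\top X^\top v-\|Qv\|^2-2\alpha-\beta,$$
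*where*
$$\alpha=\sum_{j,l}x_j^\top A_lQA_jx_l,\qquad\beta=\sum_{j,l}x_j^\top A_l^\top QA_jx_l.$$

*Proof.* The derivative of $X$ in a direction $h$ is $\dot X=[A_1h,\dots,A_Dh]$. Consequently,
$$\dot N=Q\dot XG^{-1}-N\dot X^\top N,\qquad\dot P=Q\dot XN^\top+N\dot X^\top Q.\tag{C.2}$$
It follows that $\operatorname{div}(P\xi)=D+\xi^\top\Phi$, where $\Phi=Qv+N(t-\tau)$. By (C.2), the fields $P\xi$, $\Phi$ and $Nt$ satisfy the bounds of Lemma 1. Expanding (C.1) and integrating by parts gives
$$\mathbb E\mathcal E=D+\mathbb E\{\operatorname{div}\Phi-2\operatorname{div}(Nt)+\|Nt\|^2\}.$$

In an adapted basis, put $\omega=X^\top v$. From (C.2),
$$\dot Ne_j=QA_jh-\sum_lx_l\,x_j^\top A_lh,$$
and hence $\operatorname{div}(Ne_j)=t_j-\tau_j-\omega_j$. The formula for $\dot P$ gives $\sum_jx_j^\top\nabla\tau_j=\alpha+\beta$. Therefore
$$\begin{aligned}
\operatorname{div}(Nt)&=t^\top(t-\tau-\omega),\\
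\operatorname{div}\{N(t-\tau)\}&=(t-\tau)^\top(t-\tau-\omega)-\alpha-\beta,\\
\operatorname{div}(Qv)&=-\Phi^\top v+\operatorname{tr}(Q\nabla v)\\
&=-\|Qv\|^2-(t-\tau)^\top\omega+\sum_j\operatorname{tr}\{(QA_j)^2\}-\alpha.
\end{aligned}$$
Since $\|Nt\|^2=\|t\|^2$, all terms containing $t$ cancel, leaving $J$. ∎

### C.2 Proof of the main results in Theorem 2

**Step 1: Reduction to Proposition 1.** Let $\mathcal V_0$ be the subspace of pairs in $\mathcal V$ with zero matrix. Let $\Pi_0$ be the orthogonal projection onto the span of their intercepts, and put $d=D-\dim\mathcal V_0$. If $d=0$, then $\mathcal E\sim\chi_D^2$ and all claims hold.

Otherwise, choose pairs $(A_j,b_j)_{j\le d}$ spanning a complement of $\mathcal V_0$, with $\langle A_i,A_j\rangle=s\delta_{ij}$. For $u\in\mathbb R^d$, the stable rank condition gives $\|A_u\|_{\rm op}\le\|u\|$. Since $\Pi_0$ has rank $D-d$,
$$(s-D+d)\|u\|^2\le\|(I-\Pi_0)A_u\|_{\rm F}^2\le s\|u\|^2.$$
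Thus $X'=(I-\Pi_0)[x_1,\dots,x_d]$ satisfies (3.2) with $r=s-D$. Minimizing the denominator over the $\mathcal V_0$ component shows that
$$\mu:=\sup_{0\ne(A,b)\in\mathcal V}\frac{\|A\|_{\rm F}^2}{\|AY+b\|^2}=\frac s{\gamma(X')^2}.\tag{C.3}$$

Complete the chosen pairs with a basis of $\mathcal V_0$. For a constant $K$ depending on $f$ and on this basis,
$$\gamma(X)^{-1}\le K(1+\|\xi\|)\{1+\gamma(X')^{-1}\}.$$
Proposition 1(1) and Hölder's inequality give $\mathbb E\gamma(X)^{-p}<\infty$ for $0<p<s-D+1$. In particular, $X$ has full rank almost surely. By (C.1), $\mathcal E^{1/2}\le\|\xi\|+\|t\|/\gamma(X)$. This proves part 1.

**Step 2: The risk bound.** Let $s>D+1$, so that Lemma 3 applies. In an adapted basis, every unit $u\in\mathbb R^D$ satisfies
$$\|A_u\|_{\rm F}^2\le\mu,\qquad\|A_u\|_{\rm op}^2\le\mu/s.$$
The first sum in $J$ is therefore at most $D\mu$. Since $\tau^\top u=\operatorname{tr}(PA_u)$ and $P$ has rank $D$, we have $\|\tau\|\le D\sqrt{\mu/s}$. The triangle inequality gives $\|v\|\le D\sqrt{\mu/s}$ and $|\alpha|,|\beta|\le D^2\mu/s$. Thus
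$$\mathbb E\mathcal E\le D+D(1+6D/s)\,\mathbb E\mu.$$
Part 2 follows from (C.3) and Proposition 1(1). For (3.1), use Proposition 1(3) when $s\ge100D$, and Proposition 1(2) when $D+3\le s<100D$. ∎

*Proof of Corollary 1.* Theorem 1 gives $\Delta(D,D+1)=\infty$. Monotonicity in $s$ and Theorem 2(2) then prove the first claim.

For integer $s\ge D+2$, Theorem 1 gives $\Delta(D,s)/D\ge\{1-(D+1)/s\}^{-1}$. Conversely, suppose $(D+1)/s\le1-\varepsilon$ for a fixed $\varepsilon>0$. Pairs with $s\ge D+3$ are covered by (3.1). The remaining pairs have $s=D+2\le1/\varepsilon$, so there are finitely many, and Theorem 2(2) covers them.

The limit follows from (3.1) and from Theorem 3 applied at $\lceil s\rceil$. ∎

## D Proof of Theorem 4

By rotational invariance, we may assume that the matrices are diagonal. In a Frobenius-orthonormal basis of their span,
$$A_u=\operatorname{diag}(a_1^\top u,\dots,a_n^\top u),\qquad\sum_ia_ia_i^\top=I_D.$$
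The condition $s(\mathcal M)\ge s$ is equivalent to $\max_i\|a_i\|^2\le1/s$. Throughout this proof, $G=\sum_iY_i^2a_ia_i^\top$ denotes the Gram matrix in this basis.

**Step 1: The inverse Gram matrix.** For independent random symmetric matrices $H_i$, Tropp (2012, Lemma 3.4) proves that
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iH_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{H_i}\Big).$$
Take $H_i=-\lambda Y_i^2a_ia_i^\top$ with $\lambda>0$, omitting indices with $a_i=0$. For every mean $f_i$ and every $c\ge0$, we have $\mathbb Ee^{-cY_i^2}\le(1+2c)^{-1/2}$. Since $\log(1+x)/x$ is decreasing,
$$\log\mathbb Ee^{H_i}\preceq-\frac{\log(1+2\lambda\|a_i\|^2)}{2\|a_i\|^2}\,a_ia_i^\top\preceq-\frac s2\log\Big(1+\frac{2\lambda}s\Big)a_ia_i^\top.$$
Hence $\mathbb E\operatorname{tr}e^{-\lambda G}\le D(1+2\lambda/s)^{-s/2}$.

Integrating against $\lambda^{p/2-1}d\lambda$ shows that $\mathbb E\operatorname{tr}G^{-p/2}<\infty$ for $0<p<s$. So Lemma 3 applies. The case $p=2$ gives
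$$\mathbb E\operatorname{tr}G^{-1}\le\frac{Ds}{s-2}.\tag{D.1}$$

**Step 2: A pointwise bound on $J$.** In an adapted basis the matrices $A_j$ are still diagonal, and $x_j=A_jY$. Therefore $A_jx_l=A_lx_j$, which implies
$$\alpha=\beta=\sum_{j,l}\|QA_jx_l\|^2\ge0,\qquad\tau=X^\top v.$$
Put $h_i=a_i^\top G^{-1}a_i$. In the adapted basis, $\sum_jA_j^2=\operatorname{diag}(h_i)$. It follows that $v_i=h_iY_i$ and
$$\sum_j\operatorname{tr}\{(QA_j)^2\}\le\sum_j\|QA_j\|_{\rm F}^2=\sum_ih_i-\sum_{j,l}\|A_jx_l\|^2=\operatorname{tr}G^{-1}-\|v\|^2.$$
Since $\|\tau\|^2+2\tau^\top X^\top v=3\|Pv\|^2$, we obtain $J\le\operatorname{tr}G^{-1}+2\|v\|^2$. Finally, the Cauchy–Schwarz inequality gives
$$\|v\|^2=\sum_iY_i^2(a_i^\top G^{-1}a_i)^2\le\frac1s\sum_iY_i^2\,a_i^\top G^{-2}a_i=\frac1s\operatorname{tr}G^{-1}.$$

**Step 3: Completion.** By Lemma 3 and (D.1),
$$\mathbb E\mathcal E\le D+\Big(1+\frac2s\Big)\frac{Ds}{s-2}=\frac{2Ds}{s-2}.\qquad∎$$

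## References

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* 234.

Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* 46.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.

Brešar, M. and Šemrl, P. (1999). On locally linearly dependent operators and derivations. *Trans. Amer. Math. Soc.* 351.

Chen, X., Klusowski, J. M. and Tan, Y. S. (2023). Error reduction from stacked regressions. Preprint.

Dai, D., Rigollet, P., Xia, L. and Zhang, T. (2014). Aggregation of affine estimators. *Electron. J. Stat.* 8.

Dalalyan, A. S. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. *Ann. Statist.* 40.

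Demailly, J.-P. and Skoda, H. (1980). Relations entre les notions de positivités de P. A. Griffiths et de S. Nakano pour les fibrés vectoriels. *Lecture Notes in Math.* 822.

Efron, B. and Morris, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika* 59.

Haff, L. R. (1979). An identity for the Wishart distribution with applications. *J. Multivariate Anal.* 9.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica* 75.

Hansen, B. E. (2014). Model averaging, asymptotic risk, and regressor groups. *Quant. Econ.* 5.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1.

Kinal, T. W. (1980). The existence of moments of k-class estimators. *Econometrica* 48.

Litvak, A. E., Pajor, A., Rudelson, M. and Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.* 195.

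Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics* 15.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* 62.

Sankar, A., Spielman, D. A. and Teng, S.-H. (2006). Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.* 28.

Silverstein, J. W. (1985). The smallest eigenvalue of a large dimensional Wishart matrix. *Ann. Probab.* 13.

Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Tsybakov, A. B. (2003). Optimal rates of aggregation. *Learning Theory and Kernel Machines*, Springer.
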